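# Attaining the information bound under rough noise in reaction-diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konen (2026) derived information lower bounds for non-linear data assimilation under any error density $q$ with $\sqrt q\in H^1$. Bayesian methods attain such bounds for Gaussian errors. We show that this does not extend to the whole class. For a periodic reaction-diffusion equation in dimension $d$, with smooth initial state, uniform design and a sufficiently smooth Gaussian Sobolev prior, we identify a threshold $\nu_*$ that has the sign of $d-2$. If $0\le\nu<\nu_*$, then for Baire-generic $q$ with $\sqrt q\in H^{1+\nu}$, the correctly specified posterior and its mean are polynomially slower than $N^{-1/2}$ along a subsequence. For densities satisfying $q(y+z)\le Ce^{C|z|}q(y)$, a class that contains such counterexamples, we prove that the exponent obtained is optimal. In the same class, a Bernstein-von Mises theorem holds and the bound is attained when $\nu\ge\nu_*$, with the possible exception of $(d,\nu)=(2,0)$.

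**Contents.** 1. Introduction. 2. Localisation of the posterior. 3. Lower bound for the posterior error. 4. Efficiency and the matching upper bound. A. Supplementary material.

## 1. Introduction

### 1.1 Information bounds under generic noise

Suppose that the data $Z^{(N)}=(X_i,Y_i)_{i=1}^N$ are noisy evaluations of a reaction-diffusion flow on the unit torus $\Omega=\mathbb T^d$, $d\ge1$:
$$Y_i=u_{\theta_0}(X_i)+\varepsilon_i,\qquad \partial_tu_\theta=\Delta u_\theta+f(u_\theta),\qquad u_\theta(0)=\theta.\tag{1}$$
Here $f\in C_c^\infty(\mathbb R)$ and $\theta_0\in C^\infty(\Omega)$. The $X_i$ are i.i.d. from the uniform law $\lambda$ on $[0,T]\times\Omega$. The errors are i.i.d., independent of the design, with a known centred density $q$ of finite Fisher information $\mathcal I=\mathcal I(q)=4\|(\sqrt q)'\|_{L^2}^2$. The aim is to estimate $u_{\theta_0}$ in $\mathscr C=C([t_0,t_1]\times\Omega)$, where $0<t_0<t_1<\infty$.

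Let $\mathbb I$ be the derivative of $\theta\mapsto u_\theta$ at $\theta_0$, and let $A=\mathbb I^*\mathbb I$, the adjoint being taken from $L^2_\lambda$ to $L^2(\Omega)$. Konen (2026) showed that $\sqrt q\in H^1(\mathbb R)$ suffices for local asymptotic normality and for inverting the information operator $\mathcal IA$. This produces a centred Gaussian random distribution $G$ with covariance $(\mathcal IA)^{-1}$. With $U=\mathbb IG$, the local asymptotic minimax risk in squared $\mathscr C$-norm is at least $E\|U\|_{\mathscr C}^2$. See Propositions 6.1 and 6.4 there for $d\le3$; Lemma A.1 below provides the required estimates in any dimension.

For Gaussian errors, posteriors based on Gaussian priors have the efficient limit. This was proved by Nickl (2024) for (1) with $d\le3$ and mean-zero initial states, and by Konen and Nickl (2025) for the Navier-Stokes equations. For other errors, Seizilles and Siebel (2026) study contraction rates under misspecification. One may expect the correctly specified posterior to attain the bound whenever $\sqrt q\in H^1$. Indeed, in fixed dimension the Bernstein-von Mises theorem needs no smoothness beyond differentiability in quadratic mean (van der Vaart, 1998, Theorem 10.1).

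Results in growing dimension, such as Ghosal (1999) and Panov and Spokoiny (2015), assume more smoothness of the likelihood. The counterexamples of Castillo (2012) and Castillo and Rousseau (2015) come from a poor match between the prior and the truth or the functional. That of Reiß and Schmidt-Hieber (2020) concerns a non-regular model. In this paper the truth and the functional are $C^\infty$ and the model is regular, and we ask how smooth the noise density has to be.

### 1.2 Main contributions

Let $\Lambda=(1-\Delta)^{1/2}$. We use the prior
$$\Pi=\mathcal N(0,\rho^2\Lambda^{-2\gamma}),\qquad \gamma>3d+2,\qquad \rho=N^{-r},\qquad 0\le r\le\frac d{4\gamma+2d}.\tag{2}$$
The two extreme values of $r$ give a fixed prior and the scaling of Nickl (2024). We do not impose $\int\theta=0$ as is done there. This agrees with the tangent space in Konen (2026), and our lower bound uses the constant mode. The posterior $\Pi(\cdot\mid Z^{(N)})$ is computed with the true density $q$, and $\bar\theta$ denotes its mean.

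We call the posterior *efficient* if the following holds under $\theta_N=\theta_0+h_*/\sqrt N$, for every $h_*\in C^\infty(\Omega)$.

- The 1-Wasserstein distance on $\mathscr C$ between the posterior law of $\sqrt N(u_\theta-u_{\bar\theta})$ and the law of $U$ tends to zero in probability.
- $\sqrt N(u_{\bar\theta}-u_{\theta_N})\to U$ in law, and $NE\|u_{\bar\theta}-u_{\theta_N}\|_{\mathscr C}^2\to E\|U\|_{\mathscr C}^2$.

For $0\le\nu<1/2$, let $\mathcal Q_\nu$ be the set of centred densities with $\sqrt q\in H^{1+\nu}(\mathbb R)$. It is complete for the metric $\|\sqrt q-\sqrt{\tilde q}\|_{H^{1+\nu}}+\int|y||q-\tilde q|\,dy$, and $\mathcal Q_0$ is the class of Konen (2026). Define
$$\alpha=\frac{1-2r}{2\gamma+2},\qquad K=N^\alpha,\qquad \sigma^2=\frac{K^{d+2}}N,\qquad R_N=K^{-2}\sigma^{1+2\nu},\qquad \nu_*=\frac{(d-2)\alpha}{2-2(d+2)\alpha}.$$
Then $\sigma$ is a negative power of $N$, $\nu_*<1/10$, and
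$$\sqrt N R_N=\sigma^{2(\nu-\nu_*)}.\tag{3}$$
For a fixed prior, $\nu_*=(d-2)/(4\gamma-2d)$.

**Theorem 1.1.** *Let $d\ge3$ and $0\le\nu<\nu_*$, and fix $\theta_0$ and the prior (2). There is $\phi_0\in C^\infty(\Omega)$ with $\|\phi_0\|_{L^1}=1$ such that*
$$F(\theta)=\int_\Omega\phi_0(x)\,(u_\theta-u_{\theta_0})(t_0,x)\,dx$$
*has the following property. For every $q$ in a dense $G_\delta$ subset of $\mathcal Q_\nu$, there is a subsequence of sample sizes along which, with $P_{\theta_0}^N$-probability tending to one,*
$$\Pi\Big(F(\theta)>\frac{R_N}{(\log N)^{13}}\ \Big|\ Z^{(N)}\Big)>1-\frac1N\qquad\text{and}\qquad F(\bar\theta)>\frac{R_N}{(\log N)^{13}}.\tag{4}$$
*This subset contains a $C^\infty$ density with $q(y)\asymp e^{-|y|}$.*

Since $|F(\theta)|\le\|u_\theta-u_{\theta_0}\|_{\mathscr C}$, neither the posterior nor its mean is $\sqrt N$-consistent. Equal-tailed credible intervals for $F$ have coverage tending to zero along the subsequence. For $d=3$, $\nu=0$ and a fixed prior, $R_N=N^{-1/2+1/(4\gamma+4)}$.

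The converse requires the following condition.

**Condition 1.2.** *There is $C$ such that $q(y+z)\le Ce^{C|z|}q(y)$ for all $y,z\in\mathbb R$.*

It holds for Laplace, logistic and Student densities, and for every density comparable to one of them. In particular it holds for the last density in Theorem 1.1. It excludes zeros and Gaussian tails.

**Theorem 1.3.** *Let $q\in\mathcal Q_\nu$ satisfy Condition 1.2.*

*(i) If $\nu\ge\nu_*$ and $(d,\nu)\ne(2,0)$, the posterior is efficient.*

*(ii) In the other cases, the root mean square $\mathscr C$-errors of a posterior draw $u_\theta$ and of $u_{\bar\theta}$ are $o(R_N)$ if $\nu>0$, and $O(R_NN^\epsilon)$ for every $\epsilon>0$ if $\nu=0$.*

Thus, for $(d,\nu)\neq(2,0)$, the posterior is efficient for all $q\in\mathcal Q_\nu$ satisfying Condition 1.2 **if and only if** $\nu\ge\nu_*$. Within this class, finite Fisher information is sufficient for $d=1$ and insufficient for $d\ge3$. For $d=2$ any additional Sobolev smoothness is sufficient. At $(d,\nu)=(2,0)$ we obtain the rate $N^{-1/2+\epsilon}$ and leave efficiency open.

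The information bound itself can be approached for every $q\in\mathcal Q_0$, by adding noise to the data.

**Corollary 1.4.** *Let $d\ge1$ and $q\in\mathcal Q_0$. Add independent logistic variables of scale $\tau>0$ to the $Y_i$, let $q_\tau$ be the new error density, and let $\bar\theta_\tau$ be the resulting posterior mean. Then, for every $\theta_N$ as above,*
$$\lim_{\tau\downarrow0}\lim_{N\to\infty}NE_{\theta_N}\|u_{\bar\theta_\tau}-u_{\theta_N}\|_{\mathscr C}^2=E\|U\|_{\mathscr C}^2 .$$

### 1.3 The initial time layer

The threshold has the following informal explanation. The data resolve frequencies up to $K$. These are visible only for $t\lesssim K^{-2}$, where the posterior has pointwise spread $\sigma$. At a smooth truth, the posterior variance in this layer exceeds the sampling variance of the posterior mean by a fixed proportion. A skewed score converts the difference into a bias, as in the classical expansions of Cox and Snell (1968). When $\sqrt q\in H^{1+\nu}$, features of $q$ at scale $\sigma$ can contribute almost $\sigma^{2\nu-1}$ to the third moment of the score. The resulting bias is $K^{-2}\cdot\sigma^2\cdot\sigma^{2\nu-1}=R_N$, and the low modes carry it to later times.

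Section 3 proves this by Gaussian concentration. Section 4 uses no expansion of the log-likelihood. It combines Stein's characterisation of the normal law with the cavity method (Talagrand, 2011), which Sáenz and Sur (2026) have applied to posterior marginals in generalised linear models. Smoothing an error density by convolution, as in Corollary 1.4, goes back at least to Stone (1975).

## 2. Localisation of the posterior

Write $L=\log N$ and $\|h\|_s=\|\Lambda^sh\|_{L^2}$, with inner product $\langle\cdot,\cdot\rangle_s$. A subscript $\lambda$ refers to $L^2_\lambda$. For $\theta=\theta_0+h$ put
$$W=u_\theta-u_{\theta_0},\qquad w=\mathbb Ih,$$
and let a subscript $i$ denote evaluation at $X_i$. We write $\mathbb P,\mathbb E$ for the joint law of the data and of conditionally independent posterior draws. A bar denotes a posterior average. All statements are for large $N$, and $c,C$ are positive constants that may change. The facts about (1) that we need are collected in Lemma A.1.

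Set $J=(N\rho^2)^{1/(2\gamma)}$ and $\zeta=J^{d+1}L/\sqrt N$. By (2),
$$K\le J\le K^2,\qquad\rho^{-2}\le J^d,\qquad J^{3d+2}L^p=o(\sqrt N)\ \text{ for every }p.\tag{5}$$

**Proposition 2.1.** *Let $q=q_N$ satisfy Condition 1.2 uniformly in $N$, and let $\sqrt{q_N}$ converge in $H^1$. Put $\mathcal Z=\int(dP_\theta^N/dP_{\theta_0}^N)\,d\Pi(\theta)$. Then, for every $p>0$,*
$$E\mathcal Z^{-1}\le e^{CJ^d},\qquad\mathbb P(\|h\|_\infty>\zeta)\le e^{-J^d},\qquad\mathbb Ee^{p\|h\|_\infty}\le e^{C_pJ^{d/2}}.$$

*Proof of Proposition 2.1.* The Fourier coefficients of the prior have standard deviations $N^{-1/2}(J/\Lambda)^\gamma$. Let $\theta_>$ be the part of $\theta$ with $\Lambda>J$. For large $M$, Gaussian concentration shows that
$$\Theta_N=\big\{\|\theta\|_\infty\le MJ^{d/2},\ \|\theta_>\|_0\le MJ^{d/2}/\sqrt N,\ \|\theta_>\|_\infty\le MJ^d/\sqrt N\big\}$$
satisfies $\Pi(\Theta_N^c)\le3e^{-cM^2J^d}$. Since $\theta_0$ is smooth,
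$$\|h\|_\infty\lesssim J^{d/2+1}\|h\|_{-1}+J^d/\sqrt N\qquad\text{on }\Theta_N.\tag{6}$$

The coefficients with $\Lambda\le J$ are all at most $N^{-1/2}$ in modulus with prior probability at least $e^{-CJ^d}$. By the Cameron-Martin theorem and $\rho^{-2}\le J^d$, the set $\mathcal B=\Theta_N\cap\{N\|h\|_0^2\le CJ^d\}$ therefore has prior mass at least $e^{-C'J^d}$. On $\mathcal B$ we have $\|W\|_\infty\le1$ and $N\|W\|_\lambda^2\lesssim J^d$. Condition 1.2 gives
$$\int\frac{q^2}{q(\cdot-z)}-1\lesssim\|\sqrt q-\sqrt{q(\cdot-z)}\|_{L^2}^2\lesssim z^2\qquad(|z|\le1).$$
Restricting $\mathcal Z$ to $\mathcal B$ and applying Jensen's inequality proves the first claim, with a constant independent of $M$.

For any $\Xi(\theta,Z^{(N)})\ge0$ and $m\ge2$, the inequalities of Jensen and Hölder now yield
$$(\mathbb E\,\Xi)^m\le e^{CJ^d}\int E_\theta\,\Xi^m\,d\Pi(\theta).\tag{7}$$
Taking $\Xi=e^{p\|h\|_\infty}$ and $m=J^{d/2}$ proves the third claim.

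The Hellinger distance between $P_\theta$ and $P_{\theta'}$ is $\lesssim\|\theta-\theta'\|_0$. Hence $\Theta_N$ is covered by $e^{CN\epsilon_N^2}$ Hellinger balls of radius $\epsilon_N=(J^dL/N)^{1/2}$. For large $M'$ there is then a test of $\theta_0$ against the points of $\Theta_N$ at distance at least $M'\epsilon_N$, with both error probabilities at most $e^{-N\epsilon_N^2}$ (Ghosal, Ghosh and van der Vaart, 2000, Theorem 7.1).

By (7) with $m=2$ and $M$ large, outside an event of probability $e^{-J^d}$ the draw lies in $\Theta_N$ and within distance $M'\epsilon_N$ of $\theta_0$. The $H^1$-convergence of $\sqrt{q_N}$ implies $\|\sqrt q-\sqrt{q(\cdot-z)}\|_{L^2}^2\gtrsim\min(z^2,1)$ uniformly in $N$. For such a draw, therefore,
$$\epsilon_N^2\gtrsim\int\min(W^2,1)\,d\lambda\gtrsim\frac{\|h\|_{-1}^2}{(1+\|h\|_\infty)^2}.$$
By (6), $\|h\|_\infty\lesssim\zeta L^{-1/2}(1+\|h\|_\infty)$. As $\zeta\to0$, this forces $\|h\|_\infty\le\zeta$. $\square$

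## 3. Lower bound for the posterior error

In this section $d\ge3$ and $0\le\nu<\nu_*$. Take $\phi_0$, $h_0$ and the positive function $g=\mathbb Ih_0$ from Lemma A.1(iv). Then
$$F(\theta)=\langle g,w\rangle_\lambda+O(\|h\|_\infty^2).\tag{8}$$

### 3.1 Construction of the noise

Let $\mathcal Q^\circ$ consist of the centred densities $q_0=e^{\ell_0}$ with $\ell_0$ smooth and $\ell_0'(y)=-\operatorname{sign}y$ for large $|y|$. Fix $q_0\in\mathcal Q^\circ$. Fix also $\chi\in C_c^\infty(-1,1)$ with
$$\int e^\chi\chi'''=\tfrac12\int e^\chi(\chi')^3>0.$$
A bump that rises much faster than it falls has this property. Put
$$D=K^d,\qquad\eta=\sigma L^6,\qquad\iota=\eta^{2\nu}L^{-6}.$$
Choose $y_N\to\infty$ with $q_0(y_N)=\iota\eta$, and define
$$\beta(y)=\chi\big((y-y_N)/\eta\big),\qquad q_N=e^\ell\propto q_0e^\beta .$$

The function $\sqrt{q_0}(e^{\beta/2}-1)$ has squared $H^j$-norm $\lesssim\iota\eta^{2-2j}$ for $j=1,2$. Its squared $H^{1+\nu}$-norm is therefore $\lesssim L^{-6}$. After recentring, $q_N$ belongs to $\mathcal Q^\circ$ and converges to $q_0$ in $\mathcal Q_\nu$. Translating the error density does not change the law of the posterior, so we ignore the recentring. Proposition 2.1 applies to $q_N$.

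By (3), for some $c>0$,
$$\iota D/\eta\ge NR_NL^{-12}\ge N^{1/2+c},\qquad\text{hence}\qquad\iota D\ge N^cK^{d/2+1}.\tag{9}$$

**Proposition 3.1.** *Let the errors have density $q_N$. There are $c>0$ and numbers $b=b_N\asymp\iota D/(N\eta)$ such that, with probability tending to one,*
$$\Pi\big(|\langle g,w\rangle_\lambda-b|>b/2\mid Z^{(N)}\big)\le e^{-N^c}.$$

We first record some properties of $q_N$. Let $a(y)=(\eta+|y-y_N|)^{-2}\mathbb 1\{|y-y_N|\le1\}$. Rescaling gives $|\ell^{(j)}|\lesssim\eta^{-j}$ for $j\geq1$. With expectations under $q_N$, it also gives
$$Ea\lesssim\iota,\qquad E(\ell'')^2+\eta^2E(\ell''')^2\lesssim\iota/\eta^2,\qquad E|\ell'''|\asymp\kappa\equiv E\ell'''\asymp\iota/\eta .$$
Integration by parts gives $E\ell''=-\mathcal I$ and $E\ell'\ell''=-\kappa$, where $\mathcal I=\mathcal I(q_N)\to\mathcal I(q_0)$.

For $\tilde\beta\in\{\beta,\eta\beta'\}$, $|z|\le\eta$ and $|\omega|\le1/2$,
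$$|\tilde\beta(y-z-\omega)-\tilde\beta(y-z)+\omega\tilde\beta'(y)|\lesssim a(y)\big(|z\omega|+\omega^2\big).\tag{10}$$
If $|y-y_N|\le3\eta$, this follows from $\|\tilde\beta''\|_\infty\lesssim\eta^{-2}$. Otherwise only the first term on the left can be non-zero. It is bounded, and it vanishes unless $|y-y_N|\le\min(3|\omega|,1)$.

### 3.2 A Gaussian reference measure

Let $\mathbb H$ be the space $H^\gamma$ with norm
$$\|h\|_{\mathbb H}^2=N\mathcal I\|w\|_\lambda^2+\rho^{-2}\|h\|_\gamma^2\asymp N\|h\|_{-1}^2+NK^{-2\gamma-2}\|h\|_\gamma^2 .$$
It is the Cameron-Martin space of the Gaussian measure $\Gamma_0(dh)\propto e^{-N\mathcal I\|w\|_\lambda^2/2}\Pi(dh)$ on $H^d$. On $H^d$ define
$$\mathcal N(h)^2=N\|h\|_{-1}^2+NK^{-2d-2}\|h\|_d^2,\qquad[h]^2=\sum_ia(\varepsilon_i)w_i^2+\iota\,\mathcal N(h)^2 .$$
The Cauchy-Schwarz inequality for Fourier series gives $\|h\|_\infty\lesssim\sigma\mathcal N(h)\lesssim\sigma\|h\|_{\mathbb H}$.

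Let $k_x\in\mathbb H$ represent $h\mapsto w(x)$, and put
$$\mathcal T=N\mathcal I\int k_x\otimes k_x\,d\lambda,\qquad v(x)=\|k_x\|_{\mathbb H}^2,\qquad v_0(x)=\langle\mathcal Tk_x,k_x\rangle_{\mathbb H}.$$
Then $0\le\mathcal T\le1$ and $v_0\le v\lesssim\sigma^2$. By the min-max principle, the eigenvalues of $\mathcal T$ are $s_j/(1+s_j)$ with $s_j\asymp(D/j)^{(2\gamma+2)/d}$. Consequently
$$N\mathcal I\int v\,d\lambda=\operatorname{tr}\mathcal T\asymp D,\qquad N\mathcal I\int(v-v_0)\,d\lambda=\operatorname{tr}(\mathcal T-\mathcal T^2)\asymp D .$$
As $g$ is bounded above and away from zero,
$$b\equiv\frac\kappa{2\mathcal I}\int g\,(v-v_0)\,d\lambda\asymp\frac{\iota D}{N\eta}.$$

Let $\xi_i=-\ell'(\varepsilon_i)k_{X_i}$, and let $\Gamma$ be the translate of $\Gamma_0$ by $\sum_i\xi_i$. Put $S(h)=\sum_i\ell'(\varepsilon_i-w_i)g_i$, and define
$$\mathcal A=\Big\{h:\ [h]^2\le\iota DL,\quad\max_i|w_i|\le\eta,\quad\big|S(h)-N\mathcal I(\langle g,w\rangle_\lambda-b)\big|\le Nb/L\Big\}.$$
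Every $h\in\mathcal A$ satisfies $\|h\|_\infty\le C\sigma\sqrt{DL}\le\zeta$.

**Lemma 3.2.** *With probability tending to one, the following hold for all $z\in\mathbb H$ and $h\in H^d$.*

*(i) $[z]^2\le L^{-5}\|z\|_{\mathbb H}^2$.*

*(ii) $\big|\sum_i\ell_0''(\varepsilon_i)w_i^2-N(E\ell_0'')\|w\|_\lambda^2\big|\le L^{-5}[h]^2$.*

*(iii) $\big|\sum_i\ell''(\varepsilon_i)g_i\,\mathbb Iz(X_i)+N\mathcal I\langle g,\mathbb Iz\rangle_\lambda\big|\le\eta^{-1}\sqrt{\iota DL}\,\|z\|_{\mathbb H}$.*

*(iv) $\Gamma(\mathcal A)\ge2/3$.*

*Proof of Lemma 3.2.* (i) Let $y_1,\dots,y_N$ be independent vectors in a Hilbert space, of norm at most $\varrho$. Symmetrisation and the inequality of Rudelson (1999), applied in their span, give
$$E\Big\|\sum y_i\otimes y_i\Big\|_{\rm op}\le2\Big\|\sum Ey_i\otimes y_i\Big\|_{\rm op}+C\varrho^2\log N .$$
For $y_i=\sqrt{a(\varepsilon_i)}\,k_{X_i}$, the right side is $\lesssim\iota+L\sigma^2/\eta^2\lesssim L^{-6}$. Also $\iota\mathcal N(z)^2\lesssim L^{-6}\|z\|_{\mathbb H}^2$.

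(ii) On the Hilbert space $(H^d,\mathcal N)$, the quadratic form is a sum of $N$ independent centred forms of Hilbert-Schmidt norm $\lesssim\sigma^2$. Its norm is $O_P(\sqrt N\sigma^2)$, which is $o_P(\iota L^{-5})$ by (5) and (9).

(iii) The functional is a sum of independent centred elements of $\mathbb H$. Its expected squared norm is $\lesssim NE(\ell'')^2\int v\,d\lambda\lesssim\iota D/\eta^2$.

(iv) It suffices to show that $h=G_0+\sum_i\xi_i$ lies in $\mathcal A$ with probability tending to one, where $G_0\sim\Gamma_0$ is independent of the data. Superscripts $(i)$ and $(ij)$ indicate that the corresponding summands are removed.

The $\xi_i$ are centred, $\|\xi_i\|_{\mathbb H}\lesssim L^{-6}$, and $NE\,\xi_1\otimes\xi_1=\mathcal T$. By Bernstein's inequality, any fixed linear functional of $h$, $h^{(i)}$ or $h^{(ij)}$ has sub-exponential norm bounded by a constant times its norm in $\mathbb H^*$. Applied to Fourier coefficients, this gives $E\mathcal N(h)^2\lesssim D$. Moreover,
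$$w_i=w_i^{(i)}-\ell'(\varepsilon_i)v_i,\qquad|\ell'(\varepsilon_i)|v_i\lesssim L^{-6}\sqrt{v_i}.\tag{11}$$
So, given $(X_i,\varepsilon_i)$, the variable $w_i$ has sub-exponential norm $\lesssim\sqrt{v_i}$. Hence $E[h]^2\lesssim\iota D$ and $\max_i|w_i|=O_P(\sigma L)$. This verifies the first two conditions in $\mathcal A$.

For the third, set
$$T_i(h)=g_i\big(-\ell''(\varepsilon_i)w_i+\tfrac12\ell'''(\varepsilon_i)w_i^2\big),\qquad T_0(h)=\mathcal I\langle g,w\rangle_\lambda+\frac\kappa2\int gw^2\,d\lambda .$$
For deterministic $h$ we have $ET_i(h)=T_0(h)$. In the following computation, $\approx$ means equality up to $O_P(NbL^{-6})$. By (9), this absorbs errors of order $\sqrt N$ and $\sqrt{\iota D}/\eta$.

We have $\sum_i\ell'(\varepsilon_i)g_i=O_P(\sqrt N)$. When $\max|w_i|\le\eta$, the cubic Taylor remainder in $S$ is $\lesssim\sum_i(1+\eta^{-2}a(\varepsilon_i))|w_i|^3$, whose mean is $\lesssim\iota D\sigma/\eta^2$. Using also (11),
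$$S(h)\approx\sum_iT_i(h)\approx\sum_iT_i(h^{(i)})+\sum_ig_iv_i(\ell'\ell'')(\varepsilon_i)\approx\sum_iT_i(h^{(i)})-N\kappa\int gv\,d\lambda .$$
The last step holds because the sum that was replaced by its mean has variance $\lesssim\iota D/\eta^2$.

Let $\tilde T_i=T_i-T_0$ and $i\ne j$. The value of $E[\tilde T_i(h^{(i)})\tilde T_j(h^{(j)})]$ is unchanged if we subtract $\tilde T_i(h^{(ij)})$ from the first factor and $\tilde T_j(h^{(ij)})$ from the second. Indeed, each additional product integrates to zero in observation $i$ or $j$. Therefore
$$E\Big(\sum_i\tilde T_i(h^{(i)})\Big)^2\le NE\,T_1(h^{(1)})^2+N^2E\big(T_1(h^{(1)})-T_1(h^{(12)})\big)^2 .$$
Given $X_1$, the increment $\langle k_{X_1},\xi_2\rangle_{\mathbb H}$ is independent of $(\varepsilon_1,w_1^{(12)})$, is bounded by $\sqrt{v_1}$, and has second moment at most $v_1/N$. Both terms on the right are thus
$$\lesssim\big(E(\ell'')^2+\sigma^2E(\ell''')^2\big)\,N\int v\,d\lambda\lesssim\iota D/\eta^2 .$$
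Next, $\|\mathbb I\xi_i\|_\lambda\lesssim N^{-1/2}$ and $\kappa\sigma\le1$ imply $\sum_iE|T_0(h)-T_0(h^{(i)})|\lesssim\sqrt N$. It follows that $\sum_iT_i(h^{(i)})\approx NT_0(h)$.

Finally, $N\int gw^2\,d\lambda$ is the quadratic form of an operator $\mathcal M$ on $\mathbb H$ with $0\le\mathcal M\lesssim\mathcal T$. Its mean is $N\int g(v+v_0)\,d\lambda$. The Efron-Stein and Gaussian Poincaré inequalities bound its variance by $C(\operatorname{tr}\mathcal M^2+NE\|\xi_1\|_{\mathbb H}^4)\lesssim D$. Altogether,
$$S(h)\approx N\mathcal I\langle g,w\rangle_\lambda+\frac{N\kappa}2\int g(v+v_0)\,d\lambda-N\kappa\int gv\,d\lambda=N\mathcal I(\langle g,w\rangle_\lambda-b).\qquad\square$$

### 3.3 Proof of Proposition 3.1

*Step 1: linearisation.* Let $\mathcal L(h)=\sum_i[\ell(\varepsilon_i-W_i)-\ell(\varepsilon_i)]$, and define $\tilde{\mathcal L}$ in the same way with $w$ in place of $W$. These are the log-likelihood ratios for the regression functions $u_\theta$ and $u_{\theta_0}+w$.

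Fix $h$ with $\|h\|_\infty\le2\zeta$, so that $\|W-w\|_\infty\lesssim\zeta^2$. Under either of the two models, $\mathcal L-\tilde{\mathcal L}$ is a sum of independent log-likelihood ratios bounded by $C\zeta^2/\eta=o(1)$. Their means and variances are bounded by a multiple of the squared Hellinger distance, hence are $O(\zeta^4)$. By (5), $J^d(N\zeta^4+\zeta^2/\eta)\to0$. Bernstein's inequality therefore bounds the probability of $|\mathcal L-\tilde{\mathcal L}|>1$ by $e^{-MJ^d}$, for any fixed $M$.

By Fubini's theorem and Proposition 2.1, with probability tending to one,
$$\int(e^{\mathcal L}+e^{\tilde{\mathcal L}})\,\mathbb 1\{\|h\|_\infty\le2\zeta,\ |\mathcal L-\tilde{\mathcal L}|>1\}\,d\Pi(\theta)\le e^{-J^d}\mathcal Z .$$
In particular, $\int e^{\tilde{\mathcal L}}\mathbb 1\{\|h\|_\infty\le2\zeta\}\,d\Pi(\theta)\le4\mathcal Z$. The prior law of $h$ has $\Pi$-density proportional to $\exp(-\rho^{-2}\langle\theta_0,h\rangle_\gamma)$, and the exponent is $O(J^d\zeta)=o(1)$ on this ball. Hence, with probability tending to one, the posterior probability of any Borel set of $h$'s is at most $e^{-N^c}$ plus $C$ times its probability under
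$$\tilde\pi(dh)\propto e^{\tilde{\mathcal L}(h)}\mathbb 1\{\|h\|_\infty\le2\zeta\}\,\Pi(dh)\propto e^{\mathcal E(h)}\mathbb 1\{\|h\|_\infty\le2\zeta\}\,\Gamma(dh).$$
Here $\mathcal E(h)=\tilde{\mathcal L}(h)+\sum_i\ell'(\varepsilon_i)w_i+\frac12N\mathcal I\|w\|_\lambda^2$.

*Step 2: $\tilde\pi$ stays near $\mathcal A$.* Work on the event of Lemma 3.2. For $\|h\|_\infty\le2\zeta$, Taylor expansion of $\ell_0$ and part (ii) give
$$\mathcal E(h)=\sum_i\big[\beta(\varepsilon_i-w_i)-\beta(\varepsilon_i)+\beta'(\varepsilon_i)w_i\big]-\tfrac12N(E\beta'')\|w\|_\lambda^2+O\big(L^{-5}[h]^2+N\zeta^3\big).$$
We have $|E\beta''|\lesssim\iota$, and $N\zeta^3\le\iota DL^{-4}$ by (5) and (9). If $h=h'+z$ with $h'\in\mathcal A$ and $z\in\mathbb H$, then (10) and part (i) yield
$$\mathcal E(h)-\mathcal E(h')\le C\big([h'][z]+[z]^2+\iota DL^{-4}\big)\le C'\iota DL^{-4}+\tfrac18\|z\|_{\mathbb H}^2 .$$

Let $e_*$ be a median of $\mathcal E$ under $\Gamma(\cdot\mid\mathcal A)$. The normalising constant of $\tilde\pi$ relative to $\Gamma$ is at least $e^{e_*}/3$. Let $\mathsf d(h)$ be the $\mathbb H$-distance from $h$ to $\mathcal A_-=\mathcal A\cap\{\mathcal E\le e_*\}$. The Gaussian inequality of Maurey (1991) states that $\int e^{\mathsf d^2/4}d\Gamma\le1/\Gamma(\mathcal A_-)$, and this is at most 3. Therefore
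$$\tilde\pi(\mathsf d^2\ge\iota DL^{-3})\le9\exp\big(C'\iota DL^{-4}-\iota DL^{-3}/8\big)\le e^{-N^c}.$$

*Step 3: translation.* Suppose $\|h\|_\infty\le\zeta$ and $\mathsf d(h)^2<\iota DL^{-3}$. Since $\|h_0\|_{\mathbb H}\lesssim\sqrt N$, for $|t|\le1$ we can write $h+th_0/\sqrt N=h'+z$ with $h'\in\mathcal A$ and $\|z\|_{\mathbb H}^2\lesssim\iota DL^{-3}$. By (10) and Lemma 3.2(i), (iii),
$$\big|S(h'+z)-S(h')-N\mathcal I\langle g,\mathbb Iz\rangle_\lambda\big|\lesssim\frac{[h'][z]+[z]^2+\sqrt{\iota DL}\,\|z\|_{\mathbb H}}\eta+N\zeta^2\lesssim\frac{Nb}L .$$
Thus $S(h+th_0/\sqrt N)=N\mathcal I(\langle g,w\rangle_\lambda-b)+O(Nb/L)$. The derivative of $\tilde{\mathcal L}$ in the direction $h_0$ is $-S$, so
$$\tilde{\mathcal L}(h\pm h_0/\sqrt N)-\tilde{\mathcal L}(h)=\pm\sqrt N\,\mathcal I\,(b-\langle g,w\rangle_\lambda)+O(\sqrt Nb/L).$$

Let $E_\pm$ be the set of such $h$ with $\pm(b-\langle g,w\rangle_\lambda)>b/2$. Its translate by $\pm h_0/\sqrt N$ lies in $\{\|h\|_\infty\le2\zeta\}$, and the Cameron-Martin factor of $\Pi$ for this translation is $1+o(1)$. Hence
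$$1\ge\tilde\pi(E_\pm\pm h_0/\sqrt N)\ge\tfrac12e^{\sqrt N\mathcal Ib/4}\,\tilde\pi(E_\pm).$$
Since $\sqrt Nb\gtrsim N^c$, the three steps and Proposition 2.1 prove the claim. $\square$

### 3.4 Proof of Theorem 1.1

Let $\mathsf p_N(q)$ be the probability of (4) under the error density $q$. By Proposition 2.1, $\mathbb E[\|h\|_\infty\mathbb 1\{\|h\|_\infty>\zeta\}]\le e^{-N^c}$ under $q_N$. Proposition 3.1 then gives $\|\bar h\|_\infty\le2\zeta$ and $\langle g,\mathbb I\bar h\rangle_\lambda\ge b/3$ with probability tending to one. Since $\zeta^2=o(N^{-1/2})$, (8) and (9) show that $\mathsf p_N(q_N)\to1$.

For fixed $N$, the map $\mathsf p_N$ is lower semicontinuous on $\mathcal Q_\nu$. Indeed, convergence in $\mathcal Q_\nu$ implies uniform convergence. The marginal likelihood is positive whenever $\prod_iq(\varepsilon_i)>0$, because $q$ is continuous and $\Pi$ has full support in $C(\Omega)$. At such data, posterior probabilities and the posterior mean are continuous in $q$ by dominated convergence. Fatou's lemma gives the assertion.

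The sets $\mathcal O_j=\bigcup_{N\ge j}\{\mathsf p_N>1-1/j\}$ are therefore open, and their closures contain $\mathcal Q^\circ$. The set $\mathcal Q^\circ$ is dense: truncate and mollify $\sqrt q$, add a small multiple of a positive smooth function with tails $e^{-|y|/2}$, then square, normalise and recentre. By Baire's theorem, $\bigcap_j\mathcal O_j$ is a dense $G_\delta$.

For the last statement, iterate the construction of Section 3.1 to obtain nested closed balls of vanishing radius, the $j$th being contained in $\mathcal O_j$ and centred in $\mathcal Q^\circ$. At step $j$, take $N$ so large that the new bump lies at distance at least one to the right of the earlier bumps, and that the translation and the logarithm of the normalising factor are at most $2^{-j}$ in modulus. The bumps are disjoint, locally finite and uniformly bounded. The limiting density is therefore smooth and comparable to $e^{-|y|}$. $\square$

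## 4. Efficiency and the matching upper bound

Fix $q\in\mathcal Q_\nu$ satisfying Condition 1.2. Superscripts now index independent posterior draws. We write $\mathsf n$ for any random variable whose $L^p(\mathbb P)$-norms all decay faster than every power of $N$. By Proposition 2.1, $e^{C\|h\|_\infty}\mathbb 1\{\|h\|_\infty>\zeta\}$ is such a variable. So are posterior averages and products of such variables.

We give the proof under $\theta_0$. Under $\theta_N$, put $h=\theta-\theta_N$ and $W=u_\theta-u_{\theta_N}$, and keep $\mathbb I$ unchanged. The only modification is an additional $N^{-1/2}\le\zeta$ in the small factor $\|h\|_\infty$ in the difference estimates of Lemma A.1.

### 4.1 Integration by parts

For $n\ge1$, reals $z_1,\dots,z_n$, and a law $\mu$ on $\mathbb R$ with all exponential moments, define
$$\Phi(z_1,\dots,z_n;\mu)=\int q'(y-z_1)\,\frac{q(y)\prod_{j=2}^nq(y-z_j)}{(q*\mu)(y)^n}\,dy .$$

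**Lemma 4.1.** *There is a function $\Psi$, with $0\le\Psi(z)\lesssim|z|^{1+2\nu}$ and $\Psi(z)=o(|z|^{1+2\nu})$ as $z\to0$, such that*
$$\Big|\Phi-\mathcal I\Big(n\int z\,d\mu-\sum_{j=2}^nz_j\Big)\Big|\le\mathsf M\Big(\sum_{j=1}^n\Psi(z_j)+\int e^{C|z|}\Psi(z)\,d\mu\Big),$$
*where $\mathsf M=Ce^{C\sum_j|z_j|}\int e^{C|z|}d\mu$.*

*Proof of Lemma 4.1.* Let $\varphi=\sqrt q$ and $\varphi_z=\varphi(\cdot-z)$. In this proof, $o(\delta^p)$ stands for a quantity bounded by $\delta^p$ times a bounded non-decreasing function that vanishes at $0+$. By Plancherel's theorem and dominated convergence,
$$\|\varphi_z-\varphi+z\varphi'\|_{L^2}+\delta\|\varphi_z'-\varphi'\|_{L^2}=o(\delta^{1+\nu})\qquad(|z|\le\delta).\tag{12}$$
Since $\varphi_{\pm\delta}\ge0$, on the set $\{\delta|\varphi'|>2\varphi\}$ one of the two remainders $\varphi_{\pm\delta}-\varphi\pm\delta\varphi'$ is at least $\delta|\varphi'|/2$. The integral of $(\varphi')^2$ over this set is therefore $o(\delta^{2\nu})$. Integrating this tail bound and using $2\nu<1$,
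$$\int(\varphi')^2\min(1,\delta|\varphi'|/\varphi)=o(\delta^{2\nu}).\tag{13}$$

Put $x_z=\varphi_z/\varphi-1$ and $Q=(q*\mu)/q=\int(1+x_z)^2d\mu$. As $\int q'=0$,
$$\Phi=2\int\varphi_{z_1}'\,\varphi\,(1+x_{z_1})\Big(Q^{-n}\prod_{j\ge2}(1+x_{z_j})^2-1\Big)dy .$$
Condition 1.2 gives $|x_z|\le Ce^{C|z|}$ and $Q^{\pm1}\le C\int e^{C|z|}d\mu$. The product of the last two factors in the integrand therefore equals
$$2\sum_{j\ge2}x_{z_j}-2n\int x_z\,d\mu+O\Big(\mathsf M\Big(\sum_jx_{z_j}^2+\int x_z^2\,d\mu\Big)\Big).$$

Let $\delta=\max(|z|,|z_1|)$. The linear terms give the stated main term, because by (12)
$$\int\varphi_{z_1}'\varphi\,x_z=-z\|\varphi'\|_{L^2}^2+\frac12\int_0^z\|\varphi_{z_1}'-\varphi_t'\|_{L^2}^2\,dt=-\frac{\mathcal Iz}4+o(\delta^{1+2\nu}).$$
For the quadratic terms, use $\varphi x_z^2\le Ce^{C|z|}|\varphi_z-\varphi|\min(1,|x_z|)$. By (12), both $\delta|\varphi_{z_1}'|$ and $|\varphi_z-\varphi|$ are at most $\delta|\varphi'|+e$, for a function $e\geq0$ with $\|e\|_{L^2}=o(\delta^{1+\nu})$. Distinguishing which of $\delta|\varphi'|$ and $e$ is larger, and using (13),
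$$\int|\varphi_{z_1}'|\varphi x_z^2\lesssim\frac{e^{C|z|}}\delta\int\Big(\delta^2(\varphi')^2\min(1,\delta|\varphi'|/\varphi)+e^2\Big)=e^{C|z|}o(\delta^{1+2\nu}).\qquad\square$$

Let $\mathbb E_+$ be the analogue of $\mathbb E$ with $N+1$ observations and the same prior. Let $\mathbb I_\theta$ be the derivative of the flow at $\theta$.

**Proposition 4.2.** *Let $\xi(h^1,\dots,h^n)$ take values in a finite-dimensional subspace of $C^\infty(\Omega)$. Assume that it is $C^1$, and that it and its derivative grow polynomially in the $\|h^j\|_\infty$. Write $\operatorname{div}_1$ for the divergence in $h^1$. Then*
$$\mathbb E_+\big[\operatorname{div}_1\xi-\rho^{-2}\langle\theta^1,\xi\rangle_\gamma\big]=(N+1)\,\mathbb E\Big\langle\mathbb I_{\theta^1}\xi,\ \mathcal I\Big(n\bar W-\sum_{j=2}^nW^j\Big)+\mathsf e\Big\rangle_\lambda,\tag{14}$$
*where $\mathsf e$ does not depend on $\xi$ and satisfies, pointwise,*
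$$|\mathsf e|\le o(1)\Big(\sum_{j}|W^j|^{1+2\nu}+\overline{|W|^{1+2\nu}}\Big)+\mathsf n .$$
*Moreover, on functions of $h^1,\dots,h^n$, we have $\mathbb E_+[\,\cdot\,]=\mathbb E[(1+O(\zeta)+\mathsf n)\,\cdot\,]$.*

*Proof of Proposition 4.2.* Suppose first that $q$ is smooth and $|q'|\lesssim q$. Gaussian integration by parts in $\theta^1$ turns the left side of (14) into
$$\mathbb E_+\sum_{i=1}^{N+1}\frac{q'}q(\varepsilon_i-W_i^1)\,\mathbb I_{\theta^1}\xi(X_i).$$
All summands have the same expectation. Let $\mu_x$ be the law of $W(x)$ under the posterior from the first $N$ observations. If the last observation has design point $x$ and error $y$, it multiplies that posterior by $q(y-W(x))/(q*\mu_x)(y)$. Integrating over $(x,y)$ shows that the left side of (14) equals
$$(N+1)\,\mathbb E\int\mathbb I_{\theta^1}\xi(x)\,\Phi(W^1(x),\dots,W^n(x);\mu_x)\,d\lambda(x).$$

This identity extends to general $q$ by convolution with compactly supported mollifiers. The mollified densities satisfy the extra assumption, are uniformly comparable to $q$, and converge pointwise and in $W^{1,1}$. For fixed $N$ their posterior densities are bounded by $C_Ne^{C_N\|h\|_\infty}$, so dominated convergence applies.

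Now apply Lemma 4.1, together with
$$e^{C|W|}\le2+\mathsf n,\qquad e^{C|W|}\Psi(W)\le o(1)\min(1,|W|^{1+2\nu})+\mathsf n .$$
This gives (14). In the notation of the preceding proof, the density of $\mathbb E_+$ relative to $\mathbb E$ is $\iint q\,Q^{-n}\prod_{j\le n}(1+x_{W^j})^2\,dy\,d\lambda$. It equals $1+O(\zeta)+\mathsf n$ because $\int qx_z^2\lesssim z^2$. $\square$

### 4.2 A weighted energy estimate

**Proposition 4.3.** *For $0<s<1$ with $s\ne d/2$,*
$$\big(\mathbb E\|h\|_{-1-s}^4\big)^{1/2}\lesssim K^{(d-2s)_+}/N .$$

*Proof of Proposition 4.3.* For a constant $M\geq 1$ define
$$B_0=\min\big(1,(M/\Lambda)^{2s}\big),\qquad B=B_0\min\big(1,(K/\Lambda)^{2\gamma+2}\big),\qquad\|z\|_*^2=\langle B_0z,z\rangle_{-1}.$$
Then $\|z\|_{-1-s}\le\|z\|_*\le M^s\|z\|_{-1-s}$ and $\|Bz\|_{-1+s}\le M^{2s}\|z\|_*$. The form $\mathsf b(y,z)=N^{-1}\rho^{-2}\langle y,Bz\rangle_\gamma$ satisfies $|\mathsf b(y,z)|\le\|y\|_*\|z\|_*$.

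Split $z=z_<+z_>$ at $\Lambda=M$. With $A=A_0+A_1$ as in Lemma A.1(iii),
$$\langle ABz,z\rangle_0=\langle Az_<,z_<\rangle_0+\langle A_0Bz_>,z_>\rangle_0+\langle A_1z_<,z_>\rangle_0+\langle A_1Bz_>,z\rangle_0 .$$
The first two terms sum to at least $c\langle Bz,z\rangle_{-1}$, and the last two are bounded by $CM^{-s}\|z\|_*^2$, with $c,C$ independent of $M$. The form $\mathsf b$ controls the frequencies above $K$. We can therefore fix $M$ so that
$$\mathcal I\langle ABz,z\rangle_0+\mathsf b(z,z)\ge c\|z\|_*^2 .\tag{15}$$

Put $\delta^2=\operatorname{tr}B/N$, so that $1/N\le\delta^2\lesssim K^{(d-2s)_+}/N$. Let $m_1^4=\mathbb E\|h\|_*^4$ and $m_2^4=\mathbb E\|h^1-h^2\|_*^4$. We apply (14), with $\nu=0$, to
$$\xi=\|z\|_*^2Bz,\qquad\text{where }(n,z)=(2,h^1-h^2)\ \text{ or }\ (n,z)=(1,h^1).$$
This is legitimate by Fourier truncation, since $B$ is trace class and $\Lambda^{2\gamma}B$ is bounded. We have
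$$0\le\operatorname{div}_1\xi\le3N\delta^2\|z\|_*^2,\qquad N^{-1}\rho^{-2}|\langle\theta_0,\xi\rangle_\gamma|\lesssim\delta\|z\|_*^3 .$$

On the right of (14), use the Cauchy-Schwarz inequality with time weights $t^{-s}$ and $t^s$, followed by Lemma A.1(ii). After division by $N+1$, dropping $\mathsf e$ and replacing $\mathbb I_{\theta^1}$ and $W$ by $\mathbb I$ and $\mathbb Ih$ costs $o(m_1^4)+O(\delta^4)$. The same estimates allow us to replace $\mathbb E_+$ by $\mathbb E$. We obtain
$$\mathbb E\Big[\|z\|_*^2\Big(\mathcal I\Big\langle ABz,\ n\bar h-\sum_{j=2}^nh^j\Big\rangle_0+\mathsf b(h^1,z)\Big)\Big]\le\mathcal R,$$
where $\mathcal R=C(\delta^4+\delta^2m_1^2+\delta m_1^3)+o(m_1^4)$.

For $z=h^1-h^2$, symmetrising in the two draws shows that the left side is half the expectation of $\|z\|_*^2$ times the form in (15). Hence $m_2^4\lesssim\mathcal R$.

For $z=h^1$, write $\bar h=h^1-(h^1-\bar h)$. The weighted Cauchy-Schwarz inequality gives $|\langle ABz,y\rangle_0|\lesssim\|z\|_*\|y\|_*$, so (15) yields $m_1^4\lesssim\mathcal R+m_1^3m_2$. By Young's inequality, $m_1^4\lesssim\mathcal R$. Therefore $m_1\lesssim\delta$. $\square$

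### 4.3 Proofs of Theorem 1.3 and Corollary 1.4

*Proof of Theorem 1.3.* When $d=1$ we may take $\nu=0$. Put $p=1+2\nu$, and let $e_N$ be the $L^2(\mathbb P)$-norm of $\int|W|^pd\lambda$. By Hölder's inequality and Lemma A.1(ii), for any time interval $E$,
$$\int_{E\times\Omega}|W|^p\,d\lambda\lesssim\|h\|_{-1-s}^p\Big(\int_Et^{-sp/(2-p)}dt\Big)^{1-p/2}.$$
If $\nu=0$, take $E=[0,T]$ and $s$ close to 1. If $\nu>0$, split the time interval at $K^{-2}$. Take $0<s<(2-p)/p$ on the first part and $(2-p)/p<s<1$ on the second. On both parts the last factor is $\lesssim K^{-2+p+sp}$. Proposition 4.3 now gives
$$e_N\lesssim\begin{cases}N^{-1/2},&d=1,\\ R_NN^\epsilon,&d\ge2,\ \nu=0,\\ R_N,&d\ge2,\ \nu>0.\end{cases}\tag{16}$$

Fix an integer $m\ge2\gamma+d+2$ and a smooth $\psi$ with $\|\psi\|_m\le1$. Put
$$x_j=\sqrt N\langle\psi,h^j\rangle_0,\qquad V=\langle\psi,(\mathcal IA)^{-1}\psi\rangle_0 .$$
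For $\phi\in C^1(\mathbb R^n)$ with bounded gradient, apply (14) to $\xi=N^{-1/2}\phi(x_1,\dots,x_n)(\mathcal IA)^{-1}\psi$. By (5), $\rho^{-2}/\sqrt N\to0$ and $\sqrt N\zeta^2\to0$. Lemma A.1(i) and (iii) therefore give, uniformly in $\psi$,
$$V\,\mathbb E\,\partial_1\phi=\mathbb E\Big[\phi\cdot\Big(n\bar x-\sum_{j=2}^nx_j\Big)\Big]+o(1)\,(1+\sqrt Ne_N)\big(1+\|\phi\|_{L^2(\mathbb P)}\big).\tag{17}$$

For $n=2$ and $\phi=2x_1-x_2$, the expectation on the right equals $\mathbb Ex_1^2$. Hence
$$\mathbb Ex_1^2\le C+o(Ne_N^2).\tag{18}$$
Summing over the Fourier basis gives $\mathbb E\|h\|_{-m-d}^2\le C/N+o(e_N^2)$. By Jensen's inequality the same holds for $\bar h$. The operator $\mathbb I:H^{-m-d}\to\mathscr C$ is bounded, and the linearisation errors are $O(\zeta^2)=o(N^{-1/2})$ in $L^2(\mathbb P)$. Together with (16) and (3), this proves (ii).

Under the hypotheses of (i), $\sqrt Ne_N=O(1)$, so the error in (17) tends to zero. Taking $n=1$ and $\phi=x_1$ gives $\mathbb E\bar x^2\to V$. By (18), the posterior laws of $x_1$ are tight as random elements of the 1-Wasserstein space over $\mathbb R$. Let $\mathsf m$ be a subsequential limit in law, with mean $\bar x$. By uniform integrability, (17) holds without error for bounded $\phi$ and conditionally independent draws from $\mathsf m$. Subtracting the identity with indices 1 and 2 exchanged gives
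$$V\,E(\partial_1-\partial_2)\phi=E[\phi\cdot(x_1-x_2)].$$

Take $\phi=e^{itx_1}\prod_{j\ge3}e^{it_jx_j}$. The integrable variable
$$\int e^{itx}(x-\bar x-iVt)\,d\mathsf m(x)$$
is then orthogonal to all finite products of values of the characteristic function of $\mathsf m$. These products span an algebra generating the $\sigma$-field of $\mathsf m$, so the variable vanishes almost surely. Taking rational $t$ and solving the resulting differential equation shows that $\mathsf m=\mathcal N(\bar x,V)$. The case $n=1$, $\phi=e^{itx_1}$ now reads $E[\bar xe^{it\bar x}]=iVt\,Ee^{it\bar x}$. Hence $\bar x\sim\mathcal N(0,V)$.

This identifies all one-dimensional limits, and the Cramér-Wold device gives the finite-dimensional ones. By (18), the Fourier tails of $\sqrt Nh$ are uniformly small in $L^2(\mathbb P;H^{-m-d})$. In $H^{-m-d}$, therefore, $\sqrt N\bar h\to G$ in law with convergence of second moments, and the posterior law of $\sqrt N(h-\bar h)$ converges to that of $G$ in 1-Wasserstein distance, in probability. Applying $\mathbb I$ proves (i). $\square$

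*Proof of Corollary 1.4.* The density $q_\tau$ inherits the bound $|q_\tau'|+|q_\tau''|\le C_\tau q_\tau$ from the logistic density. It therefore satisfies Condition 1.2, and $\sqrt{q_\tau}\in H^2$. By Theorem 1.3(i) with $\nu=1/4$, the inner limit equals $\mathcal I(q)\,\mathcal I(q_\tau)^{-1}E\|U\|_{\mathscr C}^2$. Convexity of the Fisher information gives $\mathcal I(q_\tau)\le\mathcal I(q)$, and its lower semicontinuity gives $\mathcal I(q_\tau)\to\mathcal I(q)$. $\square$

## A. Supplementary material

For $|s|<1$ put $|w|_s^2=\int t^sw^2\,d\lambda$. Supremum norms may be taken over any fixed bounded time interval.

**Lemma A.1.** *The map $\theta\mapsto u_\theta$ is $C^1$ on $C(\Omega)$ for the supremum norms. The following hold uniformly in $\theta=\theta_0+h$.*

*(i) $\|W\|_\infty\lesssim\|h\|_\infty$ and $\|\mathbb I_\theta z\|_\infty\lesssim\|z\|_\infty$. Moreover $\|W-w\|_\infty\lesssim\|h\|_\infty^2$ and $\|(\mathbb I_\theta-\mathbb I)z\|_\infty\lesssim\|h\|_\infty\|z\|_\infty$.*

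*(ii) For $|s|<1$, $|W|_s\asymp\|h\|_{-1-s}$ and $|\mathbb I_\theta z|_s\asymp\|z\|_{-1-s}$. Moreover $|W-w|_s\lesssim\|h\|_\infty\|h\|_{-1-s}$ and $|(\mathbb I_\theta-\mathbb I)z|_s\lesssim\|h\|_\infty\|z\|_{-1-s}$.*

*(iii) $A=A_0+A_1$, where $A_0\asymp\Lambda^{-2}$ is a Fourier multiplier and $|\langle A_1y,z\rangle_0|\lesssim\|y\|_{-1-s}\|z\|_{-1-s}$ for $0\le s<1$. For every integer $m\ge-1$, $A$ is an isomorphism from $H^m$ to $H^{m+2}$.*

*(iv) $\mathbb I:H^{-m}\to\mathscr C$ is bounded for every $m$. There are $\phi_0,h_0\in C^\infty(\Omega)$ with $\|\phi_0\|_{L^1}=1$ such that $g=\mathbb Ih_0$ is strictly positive on $[0,T]\times\Omega$ and $\langle\phi_0,\mathbb Iz(t_0)\rangle_0=\langle g,\mathbb Iz\rangle_\lambda$ for all $z$.*

For $d\le3$, versions of the unweighted estimates and of the isomorphism are in Nickl (2024) and Konen (2026).

*Proof of Lemma A.1.* Let $S_t^Vz$ solve $\partial_ty=\Delta y+Vy$, $y(0)=z$. Then $W=S^Vh$ with $V=\int_0^1f'(u_{\theta_0}+\tau W)\,d\tau$, and $\mathbb I_\theta=S^{f'(u_\theta)}$. All these potentials are bounded by $\|f'\|_\infty$. The comparison principle gives $\|S^Vz\|_\infty\lesssim\|z\|_\infty$, so the potentials differ from $f'(u_{\theta_0})$ by $O(\|h\|_\infty)$. Duhamel's formula now gives differentiability and (i).

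For two bounded potentials, Duhamel's formula also gives
$$\sup_{t\le T}\|S_t^Vz-S_t^{V'}z\|_0\lesssim\|V-V'\|_\infty\int_0^T\|S_t^Vz\|_0\,dt\lesssim\|V-V'\|_\infty|S^Vz|_s,$$
where the last step uses $s<1$. Since $s>-1$, the left side dominates $|S^Vz-S^{V'}z|_s$. Taking either potential to be zero shows that $|S^Vz|_s\asymp|e^{t\Delta}z|_s\asymp\|z\|_{-1-s}$, and (ii) follows. With $A_0=T^{-1}\int_0^Te^{2t\Delta}dt$, the same display yields the bilinear bound on $A_1$.

Now let $S_t$ correspond to the smooth potential $f'(u_{\theta_0})$. It is uniformly bounded on every $H^m$, $m\in\mathbb R$. From $H^m$ to $H^{m+3/2}$, the operator $e^{t\Delta}$ has norm $O(t^{-3/4})$. By Duhamel's formula and duality, $S_t-e^{t\Delta}$ and its adjoint have norm $O(1)$ between the same spaces. Hence $A_1:H^m\to H^{m+3}$ is bounded. By (ii) and the Lax-Milgram theorem, $A:H^{-1}\to H^1$ is an isomorphism. Iterating $z=A_0^{-1}(Az-A_1z)$ completes (iii).

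Iterating the gain of $3/2$ derivatives over consecutive time intervals proves the first claim in (iv). Backward uniqueness states that a smooth solution of $\partial_ty=\Delta y+Vy$, with $V$ bounded, that vanishes at one time vanishes at all earlier times (Bardos and Tartar, 1973). Thus $S_{t_0}$ is injective on distributions, and $S_{t_0}^*C^\infty$ is dense in $H^{d+2}$. By (iii) and $H^d\subset C(\Omega)$, we can choose a smooth $\phi_0$ such that $h_0=A^{-1}S_{t_0}^*\phi_0$ satisfies $\|h_0-1\|_\infty\le1/2$. The function $h_0$ is smooth, and $g=\mathbb Ih_0$ is strictly positive by comparison. Finally,
$$\langle g,\mathbb Iz\rangle_\lambda=\langle Ah_0,z\rangle_0=\langle\phi_0,S_{t_0}z\rangle_0 .$$
Rescaling $\phi_0$ and $h_0$ finishes the proof. $\square$

## References

Bardos, C. and Tartar, L. (1973). Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines. *Arch. Ration. Mech. Anal.* 50.

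Castillo, I. (2012). Semiparametric Bernstein-von Mises theorem and bias, illustrated with Gaussian process priors. *Sankhya A* 74.

Castillo, I. and Rousseau, J. (2015). A Bernstein-von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* 43.

Cox, D. R. and Snell, E. J. (1968). A general definition of residuals. *J. R. Stat. Soc. B* 30.

Ghosal, S. (1999). Asymptotic normality of posterior distributions in high-dimensional linear models. *Bernoulli* 5.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.

Konen, D. (2026). Inverting the Fisher information operator in non-linear models. arXiv preprint.

Konen, D. and Nickl, R. (2025). Data assimilation with the 2D Navier-Stokes equations: optimal Gaussian asymptotics for the posterior measure. arXiv:2507.18279.

Maurey, B. (1991). Some deviation inequalities. *Geom. Funct. Anal.* 1.

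Nickl, R. (2024). Bernstein-von Mises theorems for time evolution equations. arXiv:2407.14781.

Panov, M. and Spokoiny, V. (2015). Finite sample Bernstein-von Mises theorem for semiparametric problems. *Bayesian Anal.* 10.

Reiß, M. and Schmidt-Hieber, J. (2020). Nonparametric Bayesian analysis of the compound Poisson prior for support boundary recovery. *Ann. Statist.* 48.

Rudelson, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.* 164.

Sáenz, M. and Sur, P. (2026). Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.

Seizilles, F. and Siebel, M. (2026). Posterior contraction under misspecification and heteroscedasticity in non-linear inverse problems. arXiv:2603.28177.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* 3.

Talagrand, M. (2011). *Mean Field Models for Spin Glasses, Volume I.* Springer.

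van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.
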